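# On the Order-Optimal Age Violation Probability of Multicast Transmission with Shifted Exponential Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server multicasts status updates to $N$ Internet of Things (IoT) devices. The service times are independent unit-rate exponential variables shifted by $c>0$, and each device acknowledges instantly. Li, Zhou, and Chen calculated the average age of information (AoI) when every update is terminated at the $K$-th acknowledgement or at a hard deadline. We extend their result to the entire AoI distribution, and then determine how small its tail can be under any causal termination policy. Let $\ell=\min\{x,1+\ln N\}$. For all $N\ge1$ and $x\ge1$, the minimum long-run fraction of time that the AoI exceeds $x$, averaged over the devices, is
$$\ell^{-1/2}\exp\!\big(-x+2\sqrt{c\ell}+c(\log^*x-\log^*\ell)\big)$$
up to constant factors that depend only on $c$. Here $\log^*$ is the iterated logarithm. A fixed deadline attains this order when $x\le1+\ln N$, and per-device deadlines that grow with consecutive misses attain it otherwise. We also find the order attained by the best $K$ and the best fixed or random deadline. When $x\ge\max\{1,1/c\}(1+\ln N)^2$, it exceeds the optimum by a factor $(Nx)^{1-o(1)}$ as $Nx\to\infty$.

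## I. Introduction

Many IoT devices act on the latest status they have received from a server. The freshness of that status is measured by the *age of information* (AoI), the time since it was generated [1]. In safety-related applications, a small average AoI is not enough, since the harm is done in the rare periods when the AoI is large. The relevant quantity is then the *violation probability*, the fraction of time that the AoI exceeds a given limit.

For a single receiver, both the distribution and the control of the AoI have been studied. Stationary AoI distributions were derived for single-server queues in [2] and under dynamic preemption in [3]. The authors in [4] optimized a waiting rule together with a constant preemption cutoff. Recently, the authors in [5] gave optimality equations and an algorithm for causal preemption, covering quantiles of the AoI as well as its mean.

In multicast, terminating an update helps the devices that have received it and hurts the others. Zhong, Soljanin, and Yates [6] derived the average AoI when the server waits for the earliest $K$ of $N$ devices, and [7] extended this analysis to multihop networks. Li, Zhou, and Chen [8] added a hard deadline $T_{\mathrm D}$ and obtained the average AoI in closed form for shifted exponential service times. Their later paper [9] also covers random deadlines and the average peak AoI. The authors in [10] minimized the average AoI of a slotted rateless-coded system through a Markov decision process. These multicast results concern averages. To our knowledge, the smallest achievable violation probability has not been determined.

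In this paper, we determine it up to constant factors for the service model of [8], uniformly in the number of devices and the age limit. The server may use the whole history of acknowledgements, so the renewal analysis of [6], [8], [9] does not apply. We instead study how a policy behaves when one device stays silent. Our contributions are the following.

- We derive the entire AoI distribution of the $(K,T_{\mathrm D})$ scheme. The average AoI studied in [8] is its first moment (Proposition 1).
- We prove matching upper and lower bounds on the minimum violation probability over all causal policies. The constants depend only on the product of the service rate and the shift (Theorem 1).
- We determine, to the same precision, the performance of the best $(K,T_{\mathrm D})$ scheme with a fixed or random deadline. It is order-optimal for small age limits and loses a factor $(Nx)^{1-o(1)}$ for large ones (Theorem 2).

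Section II gives the model and Section III derives the minimum violation probability. Section IV compares it with the $(K,T_{\mathrm D})$ scheme, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model

A server generates updates $j=0,1,\dots$ at times $0=t_0<t_1<\cdots$. It transmits update $j$ to $N$ devices for a duration $X_j=t_{j+1}-t_j$. Device $n$ receives the update at time $t_j+T_{n,j}$ if $T_{n,j}\le X_j$, and misses it otherwise.

As in [8], the service times $T_{n,j}$ are independent and identically distributed (i.i.d.) with density $\lambda_se^{-\lambda_s(t-c)}$ for $t>c$, where $c>0$. We choose the time unit so that $\lambda_s=1$. For a general rate, replace $c$ and the age limit $x$ by $\lambda_sc$ and $\lambda_sx$. Each reception is reported by an instantaneous, error-free acknowledgement (ACK) that identifies the device.

A *causal policy* chooses each $t_{j+1}$ as a stopping time of the ACK history and an independent random seed, with $c\le X_j<\infty$. Excluding shorter transmissions and idle periods costs nothing. No ACK arrives during the first $c$ time units, so an update that will be dropped sooner is known to be useless when it is generated. Instead of sending it or idling, the server can prolong the previous update and ignore the additional ACKs.

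Let $T_k(K)$ be the $K$-th smallest of $k$ service times, with $T_k(K)=\infty$ if $K>k$. The *$(K,T_{\mathrm D})$ scheme*, where $1\le K\le N$, transmits each update for a duration $\min\{T_{\mathrm D},T_N(K)\}$. The deadline $T_{\mathrm D}\in(c,\infty]$ may be fixed, as in [8]. It may also be drawn independently for each update from an arbitrary distribution, which includes the case in [9].

The AoI of device $n$ is $\Delta_n(t)=t-u_n(t)$, where $u_n(t)$ is the generation time of the newest update it holds and $u_n(0)=0$. The violation probability of a policy and its minimum are
$$V(x)=\limsup_{H\to\infty}\frac1{NH}\sum_{n=1}^N\int_0^H\mathbb P(\Delta_n(t)>x)\,dt,\qquad V^*(N,x)=\inf_{\text{causal policies}}V(x).$$

Let $D_{n,j}$ be the time from $t_j$ until device $n$ first receives an update of index at least $j$. The AoI at time $s+x$ exceeds $x$ exactly when no update generated at or after $s$ has arrived. Hence, for $s\in(t_j,t_{j+1}]$,
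$$\Delta_n(s+x)>x\iff (t_{j+1}-s)+D_{n,j+1}>x.\tag{1}$$

We write $a\wedge b=\min\{a,b\}$. The notation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. **All implied constants, including those in $O(\cdot)$, depend only on $c$.** Let $\log^*v$ be the number of times $\ln$ must be applied to $v$ to reach a value at most $1$. For $x\ge1$, we put
$$L=1+\ln N,\qquad \ell=x\wedge L,\qquad d=\sqrt{c\ell},\qquad \kappa=\log^*x-\log^*\ell,$$
and we define $B(v)=v^{-1/2}e^{2\sqrt{cv}}$. Note that $d\ge\sqrt c$ and $B(\ell)\asymp e^{2d}/d$.

## III. Analysis of AoI Violation Probability

We first evaluate (1) exactly for the $(K,T_{\mathrm D})$ scheme. We then bound the tail of $D_{n,j}$ under an arbitrary policy, and use this to bound $V^*(N,x)$ from both sides.

### A. AoI Distribution of the $(K,T_{\mathrm D})$ Scheme

Let $X=T_{\mathrm D}\wedge T_N(K)$ be the length of a transmission. Let $Z=T_{\mathrm D}\wedge T_{N-1}(K)$ be its length if one given device never acknowledges. Under this scheme, all the $D_{n,j}$ have the distribution of a common variable $D$.

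**Proposition 1.** *Under the $(K,T_{\mathrm D})$ scheme, for all $x\ge0$,*
$$V(x)=\frac1{\mathbb E[X]}\int_0^\infty\mathbb P(X>u)\,\mathbb P(D>x-u)\,du.\tag{2}$$
*The stationary AoI $\Delta$, whose tail is (2), satisfies, for $\theta>0$,*
$$\mathbb E[e^{-\theta\Delta}]=\frac{1-\mathbb E[e^{-\theta X}]}{\theta\,\mathbb E[X]}\cdot\frac{e^{-\theta c}-G(\theta)}{(1+\theta)(1-G(\theta))},\tag{3}$$
*where $G(\theta)=e^c\,\mathbb E[e^{-(1+\theta)Z}]$. For a fixed deadline, the transforms of $X$ and $Z$ are the cases $k=N$ and $k=N-1$ of*
$$e^{-\theta c}\Bigg[1-\theta\sum_{i=0}^{K-1}\sum_{h=0}^{i}(-1)^h\binom ki\binom ih\frac{1-e^{-(k-i+h+\theta)(T_{\mathrm D}-c)}}{k-i+h+\theta}\Bigg].\tag{4}$$

*Proof.* See Appendix A. ∎

The second factor in (3) is an instance of the standard transform of a completion time under restart (see, e.g., [11]). Differentiating (3) at zero gives the average AoI studied in [8], [9] in the compact form
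$$\mathbb E[\Delta]=1+\frac c{1-G(0)}+\frac{\mathbb E[X^2]}{2\,\mathbb E[X]},$$
where $1-G(0)$ is the probability that a device receives a given update.

### B. Tail of the Reception Time $D_{n,j}$

Now consider any causal policy. Call the first $c$ time units of each transmission *dead* and the remainder *active*. Give each device an independent unit-rate Poisson process that runs only during active time. A device receives an update at the first of its points that falls in that transmission. By the strong Markov property, this construction has the law described in Section II.

Let $\xi_{n,j}$ be the active time from $t_j$ to the next point of device $n$. Given the history at $t_j$, the variables $\xi_{1,j},\dots,\xi_{N,j}$ are i.i.d. unit-rate exponential.

The *silent trajectory* $\mathcal S_{n,j}$ is obtained by deleting all points of device $n$ after $t_j$ and running the same policy with the same seed. It is determined by the history at $t_j$, the seed, and the processes of the other devices. It is therefore independent of $\xi_{n,j}$. Let $\nu_{n,j}(w)$ be its number of generation times in $[t_j,t_j+w]$, with $\nu_{n,j}(w)=0$ for $w<0$.

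**Proposition 2.** *Let $w\ge0$ be determined by $\mathcal S_{n,j}$. On the event $\{\xi_{n,j}>w\}$, the true and silent trajectories agree up to time $t_j+w$. Moreover,*
$$e^{-w+c(\nu_{n,j}(w)-1)}\le\mathbb P(D_{n,j}>w\mid\mathcal S_{n,j})\le e^{-w+c\nu_{n,j}(w)}.\tag{5}$$
*The upper bound also holds for $w<0$.*

*Proof.* By causality, the two trajectories agree until active time $\xi_{n,j}$ has elapsed after $t_j$. At that moment device $n$ receives an update on the true trajectory. Let $\alpha\le w$ be the active time of the silent trajectory in $[t_j,t_j+w]$. Almost surely, $D_{n,j}>w$ if and only if $\xi_{n,j}>\alpha$, and this has conditional probability $e^{-\alpha}$. The dead time $w-\alpha$ lies between $c(\nu_{n,j}(w)-1)$ and $c\nu_{n,j}(w)$, which gives (5). For $w<0$, the upper bound exceeds one. ∎

Equations (1) and (5) show the tradeoff. Long transmissions increase the first term in (1). Frequent restarts increase the second, since each one multiplies the probability of continued silence by $e^c$.

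### C. Upper Bound by Escalating Deadlines

If $x\le L$, we transmit every update for the fixed duration $X_j=c+d$.

If $x>L$, then $d=\sqrt{cL}$, and we set
$$m=\lceil L/d\rceil,\qquad b_0=\dots=b_m=d,\qquad b_{h+1}=e^{b_h}\quad(h\ge m).$$
Let $h_{n,j}$ be the number of consecutive updates that device $n$ has missed immediately before update $j$. The *escalating-deadline policy* is
$$X_j=\max\Big\{c+d,\ \max_{n}\big[T_{n,j}\wedge(c+b_{h_{n,j}})\big]\Big\}.\tag{6}$$
Thus each device has its own hard deadline. After the minimum duration $c+d$, the server terminates as soon as every device has either acknowledged or reached its deadline. This rule is causal and does not depend on $x$. Growing timeouts are familiar from restart strategies such as [12]. Here they begin only after $m$ misses and grow as a tower of exponentials.

**Proposition 3.** *In their respective ranges of $x$, these policies satisfy $V(x)\lesssim e^{-x+c\kappa}B(\ell)$.*

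*Proof.* See Appendix B. ∎

### D. Lower Bounds for All Causal Policies

Fix a causal policy, $N\ge1$, and $x\ge1$. For nonnegative random variables $f_{n,j}$, define the long-run rate
$$\langle f\rangle=\limsup_{H\to\infty}\frac1{NH}\sum_{n=1}^N\mathbb E\Big[\sum_{j:\,t_j\le H}f_{n,j}\Big].$$
This functional is monotone, subadditive, and positively homogeneous. The update rate is $\langle1\rangle\le1/c$.

**Proposition 4.** *For $0\le a\le x$,*
$$\big\langle\exp\big(X_j\wedge a+c\,\nu_{n,j+1}(x-a)\big)\big\rangle\lesssim e^xV(x),\tag{7}$$
$$1\le\langle X_j\wedge a\rangle+e^{x-a}V(x).\tag{8}$$
*In particular, $V(x)\ge e^{-x}$.*

*Proof.* See Appendix C. ∎

We divide a long silence into two phases. For roughly the first $\ell$ time units, many other devices are silent too, so the server cannot single out the one that will remain silent. To measure the cost of this phase, put
$$y=\ell-3d,\qquad F_{n,j}=\exp\big(\min\{X_j+c\,\nu_{n,j+1}(y),\,3d\}\big).$$

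**Proposition 5.** *Every causal policy satisfies $\langle F\rangle\gtrsim e^{2d}\langle1\rangle$.*

*Proof.* See Appendix D. ∎

Later, the server can identify the silent device, but waiting for it makes all devices stale. The next proposition shows that this phase costs a further factor $e^{c\kappa}$.

**Proposition 6.** *Let $Q=e^{x-c\kappa}V(x)$. Every causal policy satisfies*
$$\langle F\rangle\lesssim Q\qquad\text{and}\qquad1\lesssim d\,\langle1\rangle+e^{-3d}Q.\tag{9}$$

*Proof.* See Appendix E. ∎

### E. Minimum Violation Probability

**Theorem 1.** *In the model of Section II, for all $N\ge1$ and $x\ge1$,*
$$V^*(N,x)\asymp\ell^{-1/2}\exp\!\big(-x+2\sqrt{c\ell}+c(\log^*x-\log^*\ell)\big),\tag{10}$$
*where $\ell=\min\{x,1+\ln N\}$ and the constants depend only on $c$. The policies of Section III-C attain this order.*

*Proof.* Proposition 3 gives the upper bound. For any causal policy, Proposition 5 and the first part of (9) give $\langle1\rangle\lesssim e^{-2d}Q$. The second part of (9) then gives $1\lesssim de^{-2d}Q$. Hence $Q\gtrsim B(\ell)$, which is the lower bound. ∎

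For unicast transmission, (10) becomes $V^*(1,x)\asymp e^{-x+c\log^*x}$. Thus no policy makes the AoI tail $O(e^{-x})$, although a single service time has such a tail. For $N\ge e^{x-1}$, (10) becomes $x^{-1/2}e^{-x+2\sqrt{cx}}$, and this order is attained without any feedback.

## IV. Performance Evaluation and Discussions

We now compare the $(K,T_{\mathrm D})$ scheme analytically with the optimum. Let $V^{\mathrm{KD}}(N,x)$ be the infimum of $V(x)$ over all $K$ and all deadline distributions. Both may be tuned to $N$ and $x$.

**Theorem 2.** *In the model of Section II, for all $N\ge1$ and $x\ge1$,*
$$V^{\mathrm{KD}}(N,x)\asymp e^{-x}\min\Big\{\frac{e^{2\sqrt{cx}}}{\sqrt x},\ \frac{Nx}{1+\ln N}\Big\}.\tag{11}$$

*Proof.* See Appendix F. ∎

For $x\le L$, Theorems 1 and 2 give $V^{\mathrm{KD}}\asymp V^*$. In this range, a well-tuned $(K,T_{\mathrm D})$ scheme is within a constant factor of the best causal policy.

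For $x\ge\max\{L,L^2/c\}$, the minimum in (11) is of order $Nx/L$, by (17) in Appendix F. Therefore
$$\frac{V^{\mathrm{KD}}(N,x)}{V^*(N,x)}\asymp\frac{Nx}{\sqrt L}\,e^{-2\sqrt{cL}-c\kappa}=(Nx)^{1-o(1)}\qquad(Nx\to\infty).$$
No choice of $K$ and no randomization of the deadline avoids this loss. Policy (6) avoids it with one miss counter per device.

Theorem 1 also determines the best AoI guarantee at a given reliability. Let $x^*(\varepsilon)=\inf\{x\ge1:V^*(N,x)\le\varepsilon\}$, $z=\ln(1/\varepsilon)$, and $\ell_z=z\wedge L$. For all $N$, and all $\varepsilon$ below a constant that depends only on $c$,
$$x^*(\varepsilon)=z+2\sqrt{c\ell_z}-\tfrac12\ln\ell_z+c(\log^*z-\log^*\ell_z)+O(1).$$
To see this, write (10) as $\ln V^*=-x+\varphi(x)+O(1)$. We have $|\varphi(z)|\lesssim\sqrt z$, and $\varphi(x)-\varphi(z)=O(1)$ whenever $|x-z|\lesssim\sqrt z$. For a large constant $C$, the values of $V^*$ at $z+\varphi(z)\pm C$ therefore lie on opposite sides of $\varepsilon$. The claim follows because $V^*$ is nonincreasing in $x$.

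## V. Conclusions

For multicast with i.i.d. shifted exponential service times and ideal ACKs, we extended the average AoI of the $(K,T_{\mathrm D})$ scheme to its full distribution. We then found the minimum violation probability, both within that scheme and over all causal policies, up to factors independent of $N$ and $x$. A common hard deadline is order-optimal for $x\le1+\ln N$, and escalating per-device deadlines are order-optimal for all larger $x$. We have not determined the leading constants, and we do not claim that these policies minimize the average AoI.

## Appendix

### A. Proof of Proposition 1

The times $t_j$ form a renewal process with $\mathbb E[X]<\infty$, and $D_{n,j+1}$ is independent of $t_0,\dots,t_{j+1}$. By the renewal-reward theorem, the time-average distribution of the residual time $t_{j+1}-s$ has density $\mathbb P(X>u)/\mathbb E[X]$. Together with (1), this proves (2) and gives the first factor in (3).

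Let $T$ be the service time of device $n$. Form $Z$ from the deadline and the other $N-1$ service times, so that $Z$ is independent of $T$. If $T\le Z$, the device receives the update and $D=T$. Otherwise the transmission lasts $Z$ and the system starts afresh. Hence
$$\mathbb E[e^{-\theta D}]=\mathbb E[e^{-\theta T};T\le Z]+\mathbb E[e^{-\theta Z};T>Z]\,\mathbb E[e^{-\theta D}].$$
Integration over $T$ shows that the two restricted expectations equal $(e^{-\theta c}-G(\theta))/(1+\theta)$ and $G(\theta)$. This proves (3).

Finally, for a fixed deadline,
$$\mathbb E\big[e^{-\theta(T_{\mathrm D}\wedge T_k(K))}\big]=e^{-\theta c}\Big[1-\theta\int_0^{T_{\mathrm D}-c}e^{-\theta v}\sum_{i=0}^{K-1}\binom ki(1-e^{-v})^ie^{-(k-i)v}\,dv\Big].$$
Expanding $(1-e^{-v})^i$ gives (4).

### B. Proof of Proposition 3

We show that both policies satisfy, for all $n$ and $j$,
$$c\,\nu_{n,j}(x)\le d+c\kappa+O(1),\qquad\mathbb E[e^{X_j}]\lesssim e^d.\tag{12}$$
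This is sufficient. By (1), (5), and (12), the expected violation time of device $n$ arising from $s\in(t_j,t_{j+1}]$ is at most
$$\mathbb E\Big[\int_0^{X_j}e^{-x+u+c\nu_{n,j+1}(x)}\,du\Big]\lesssim e^{-x+2d+c\kappa}.$$
Since $X_j\ge d$, only indices $j\le H/d$ can have $t_j\le H$. Thus $V(x)\lesssim e^{-x+2d+c\kappa}/d$.

For $x\le L$, (12) follows from $X_j=c+d$ and $\nu_{n,j}(x)\le1+x/d$, because $cx/d=d$.

Now let $x>L$. By (6), if device $n$ misses update $j$, then
$$T_{n,j}>X_j\ge c+b_{h_{n,j}}.\tag{13}$$
On $\mathcal S_{n,j}$, update $j+i$ is therefore transmitted for longer than $b_i$. Since $e^{\sqrt{cL}}\ge L$ for large $L$, there is an $i_0$ depending only on $c$ such that $b_{m+i_0}\ge L$ for every $N$. Each further step increases $\log^*b_i$ by one, so $b_{m+i_0+\kappa+1}>x$. Hence $\nu_{n,j}(x)\le m+\kappa+O(1)$. As $cm\le d+c$, the first part of (12) follows.

By (13), the event $h_{n,j}=h$ requires $T_{n,j-h+i}>c+b_i$ for all $0\le i<h$. Its probability is thus at most $e^{-(b_0+\dots+b_{h-1})}$. Also, $T_{n,j}$ is independent of $h_{n,j}$, and $\mathbb E[e^{(T_{n,j}-c)\wedge b}]=1+b$. Only devices with $h_{n,j}>m$ can extend a transmission beyond $c+d$, so
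$$\mathbb E[e^{X_j-c}]\le e^d+N\sum_{h>m}(1+b_h)e^{-(b_0+\dots+b_{h-1})}\le e^d+2N\sum_{h>m}e^{-(h-1)d}.$$
The last step uses $1+b_h\le2e^{b_{h-1}}$ and $b_i\ge d$. Since $Ne^{-md}\le1$, the final term is at most $2/(1-e^{-\sqrt c})$. This proves the second part of (12).

### C. Proof of Proposition 4

Put $u=X_j\wedge a$. By (1), if $D_{n,j+1}>x+c-u$, then every $s\in(t_j,t_j+c]$ yields a violation at time $s+x$. Both $u$ and $t_j$ are determined by $\mathcal S_{n,j+1}$. By (5), the conditional probability of this event is at least
$$\exp\big(-x-2c+u+c\,\nu_{n,j+1}(x-a)\big).$$
The intervals $(t_j,t_j+c]$ are disjoint. Summing over $n$ and over $t_j\le H$ gives (7).

Next, fix $s>0$ and let $j$ satisfy $t_j<s\le t_{j+1}$. By (1) and (5),
$$\mathbb P(\Delta_n(s+x)>x)\ge e^{-(x-a)}\,\mathbb P(t_{j+1}-s\ge a).$$
The set of $s\in(0,H]$ with $t_{j+1}-s<a$ has length at most $\sum_{t_j\le H}X_j\wedge a$. Hence
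$$H\le\mathbb E\Big[\sum_{t_j\le H}X_j\wedge a\Big]+e^{x-a}\int_0^H\mathbb P(\Delta_n(s+x)>x)\,ds.$$
Averaging over $n$, dividing by $H$, and letting $H\to\infty$ gives (8). The case $a=0$ gives $V(x)\ge e^{-x}$.

### D. Proof of Proposition 5

If $\ell<36c$, then $d$ is bounded and the claim follows from $F\ge1$. We therefore assume $\ell\ge36c$, so that $y\ge\ell/2$.

On the true trajectory, let $q_j\ge1$ be the number of generation times in $[t_{j+1},t_{j+1}+y]$. Then
$$X_{j+1}+\dots+X_{j+q_j}>y.\tag{14}$$
Put $f_j=X_j+cq_j$ and $g_j=e^{f_j\wedge3d}$.

*Step 1: a bound on every sample path.* Let $\bar q=3d/c$, $r=\lceil d\rceil$, and $M=\lceil(r+1)\bar q\rceil+1$, so that $M\lesssim d^2$. We claim that every block of $M$ consecutive indices satisfies $\sum_jg_j\gtrsim Me^{2d}$.

If some $f_j$ in the block exceeds $3d$, the sum is at least $e^{3d}\gtrsim Me^{2d}$. Otherwise, $X_j\le3d$ and $q_j\le\bar q$ throughout the block.

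In that case, define an auxiliary random walk. Let $k_0$ be the first index of the block. For $0\le i\le r$, choose $k_{i+1}$ uniformly from $\{k_i+1,\dots,k_i+q_{k_i}\}$. All these sets lie in the block. By (14),
$$q_{k_i}\ge\frac y{3d}\ge\frac{\bar q}{18}\qquad(0\le i\le r).$$

Write $\mathsf E$ for expectation over the walk alone. By (14), $\mathsf E[X_{k_{i+1}}\mid k_i]\ge y/q_{k_i}$. The arithmetic-geometric mean inequality and $\sqrt{cy}\le d$ give
$$\mathsf E[cq_{k_i}+X_{k_{i+1}}]\ge2\sqrt{cy}\ge\frac{2cy}d=2d-6c.$$
We sum over $1\le i\le r$ and use $X_{k_1}\ge0$ and $X_{k_{r+1}}\le3d\le3r$. This gives $\sum_{i=1}^r\mathsf E[f_{k_i}]\ge r(2d-6c-3)$. By Jensen's inequality,
$$\sum_{i=1}^r\mathsf E[g_{k_i}]\gtrsim re^{2d}.$$

A given index $j$ can be reached only by a step that starts in $[j-\bar q,j)$. Such steps have total length at most $2\bar q$, and each has conditional mean length at least $\bar q/36$. Their expected number is therefore at most $72$. Each lands on $j$ with conditional probability at most $18/\bar q$. Thus $j$ belongs to $\{k_1,\dots,k_r\}$ with probability $O(1/d)$, and
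$$\sum_jg_j\gtrsim d\sum_{i=1}^r\mathsf E[g_{k_i}]\gtrsim dre^{2d}\gtrsim Me^{2d}.$$
This proves the claim. Dividing the indices with $t_j\le H$ into blocks leaves fewer than $M$ over, so $\langle g\rangle\gtrsim e^{2d}\langle1\rangle$.

*Step 2: transfer to the silent trajectories.* Let
$$\Lambda_j=\frac{e^y}N\sum_{n=1}^N\mathbf 1\{\xi_{n,j+1}>y\}.$$
The pair $(F_{n,j},t_j)$ is independent of $\xi_{n,j+1}$. By Proposition 2, $F_{n,j}=g_j$ when $\xi_{n,j+1}>y$. Therefore
$$\mathbb E[F_{n,j};\,t_j\le H]=e^y\,\mathbb E[g_j;\,t_j\le H,\ \xi_{n,j+1}>y],$$
and so $\langle F\rangle=\langle g\Lambda\rangle$.

Given the history at $t_{j+1}$, the variable $\Lambda_j$ has mean $1$ and variance at most $e^y/N\le e^{1-3d}$. By Chebyshev's inequality, $\Lambda_j<1/2$ has conditional probability at most $4e^{1-3d}$. Since $g_j\le2g_j\Lambda_j+e^{3d}\mathbf 1\{\Lambda_j<1/2\}$, we obtain
$$\langle g\rangle\le2\langle F\rangle+4e\langle1\rangle\le(2+4e)\langle F\rangle.$$
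Together with Step 1, this proves the proposition.

### E. Proof of Proposition 6

Define $a_0=3d+A$ and $a_{i+1}=e^{4a_i}$. We take $A\ge2$, depending only on $c$, so large that $a_1\ge\ell$ and, for all $i\ge0$,
$$a_{i+1}\ge a_i+c+1,\qquad\frac{(1+a_i/c)\,e^{2a_i}}{a_{i+1}-a_i}\le e^{-a_i}.\tag{15}$$

If $x<2a_0$, then $x<6\sqrt{cx}+2A$, so $x$, $d$, and $\kappa$ are bounded. In this case (9) follows from $V(x)\ge e^{-x}$ and $\langle F\rangle\le e^{3d}/c$.

Otherwise, let $J\ge0$ be the largest index with $a_J\le x/2$. We have $8a_{i+1}\le e^{8a_i}$, $x<8a_{J+1}$, and $8a_0\lesssim\ell$. Thus
$$\log^*x\le J+1+\log^*(8a_0)\le J+\log^*\ell+O(1).$$
Consequently $Q'=e^{x-cJ}V(x)$ satisfies $Q'\lesssim Q$, and it suffices to prove (9) with $Q'$ in place of $Q$.

For $0\le i<J$, say that $\mathcal S_{n,j}$ *skips level $i$* if it has no generation time in $(t_j+a_i,t_j+a_{i+1}]$. Let $\chi^i_{n,j}$ be the indicator of this event. Define the finite quantities
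$$\sigma_i=\langle\chi^i_{n,j}\rangle=\langle\chi^i_{n,j+1}\rangle,\qquad\mu_i=\langle e^{X_j\wedge a_i}\rangle,\qquad R=\sum_{i=0}^{J-1}e^{-a_i}\mu_{i+1}.$$

*Step 1: skipped levels produce long transmissions.* Fix $0<v<a_{i+1}-a_i$. Suppose that $\chi^i_{n,j}=1$ and $\xi_{n,j}>a_i+v$. By Proposition 2, the true trajectory has no generation time in $(t_j+a_i,t_j+a_i+v]$. The index $k$ with $t_k\le t_j+a_i<t_{k+1}$ then has $X_k>v$.

At most $1+a_i/c$ indices $j$ lead to the same $k$, since $t_k-a_i\le t_j\le t_k$. By the independence of $\chi^i_{n,j}$ and $t_j$ from $\xi_{n,j}$,
$$e^{-a_i-v}\,\mathbb E\Big[\sum_{t_j\le H}\chi^i_{n,j}\Big]\le\Big(1+\frac{a_i}c\Big)\mathbb E\Big[\sum_{t_k\le H+a_i}\mathbf 1\{X_k>v\}\Big].$$
Multiply by $e^v$, integrate over $v$, and pass to long-run rates. The result is
$$(a_{i+1}-a_i)\,\sigma_i\le(1+a_i/c)\,e^{a_i}\mu_{i+1}.$$
By (15), it follows that
$$\sum_{i=0}^{J-1}e^{a_i}\sigma_i\le R.\tag{16}$$

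*Step 2: long transmissions are rare.* Let $0\le i\le J$. If $\mathcal S_{n,j+1}$ skips none of the levels $i,\dots,J-1$, then
$$\nu_{n,j+1}(x-a_i)\ge\nu_{n,j+1}(a_J)\ge J-i.$$
On this event we use (7) with $a=a_i$. On its complement we use $e^{X_j\wedge a_i}\le e^{a_i}$ and (16). For a constant $C$ depending only on $c$, this gives
$$\mu_i\le CQ'e^{ci}+R.$$
By (15), $a_i\ge a_0+(c+1)i$. Substituting into the definition of $R$ yields
$$R\le2Ce^{c-a_0}Q'+2e^{-a_0}R.$$
Since $2e^{-a_0}\le1/2$ and $R$ is finite, we conclude that $R\lesssim e^{-a_0}Q'$.

*Step 3: proof of (9).* The levels $1,\dots,J-1$ lie in $(y,x-3d]$, and $y\le x-3d$. If $\mathcal S_{n,j+1}$ skips no level, then
$$\nu_{n,j+1}(x-3d)\ge\nu_{n,j+1}(y)+J-1.$$
On this event we use $F_{n,j}\le\exp(X_j\wedge3d+c\nu_{n,j+1}(y))$ and (7) with $a=3d$. On its complement we use $F_{n,j}\le e^{a_0}$ and (16). Hence $\langle F\rangle\lesssim Q'+R\lesssim Q'$, which is the first inequality.

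For the second, telescoping and $v\le e^v$ give
$$X_j\wedge a_J\le a_0+\sum_{i=0}^{J-1}e^{(X_j\wedge a_{i+1})-a_i}.$$
Applying (8) with $a=a_J$, we obtain
$$1\le a_0\langle1\rangle+R+e^{cJ-a_J}Q'\lesssim d\,\langle1\rangle+e^{-3d}Q',$$
because $3d\le a_0\lesssim d$ and $a_J\ge a_0+cJ$.

### F. Proof of Theorem 2

Since $N=e^{L-1}$, the definition of $B$ gives
$$B(x)\lesssim\frac NL\ \ \text{if }x\le4(c+L)^{3/2},\qquad B(x)\gtrsim Nx\ \ \text{if }\sqrt{cx}\ge L.\tag{17}$$

*Upper bound.* Take $K=N$ and the fixed deadline $T_{\mathrm D}=c+\tau$. Then $\nu_{n,j}(x)\le1+x/\tau$. A union bound gives $\mathbb E[e^{X-c}]\le\min\{e^\tau,1+N\tau\}$. Also $\mathbb E[X]\gtrsim\tau\wedge L$, because $T_N(N)>c+\ln N$ with probability at least $1/2$. By (2) and (5),
$$e^xV(x)\lesssim e^{cx/\tau}\,\frac{\min\{e^\tau,1+N\tau\}}{\tau\wedge L}.$$
The choice $\tau=\sqrt{cx}$ gives $O(B(x))$ if $x\le L$ or $\sqrt{cx}\le L$. The choice $\tau=x$ gives $O(Nx/L)$ if $x\ge L$. By (17), these choices give the upper bound in (11) in every case.

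*Lower bound.* Since $V(x)\ge e^{-x}$, we may assume $x\ge c$. Fix $K$ and the deadline distribution. Put $\eta=\mathbb E[X\wedge x]$ and $\zeta=\mathbb E[Z\wedge x]$, so that $\eta\le\zeta$.

After $t_j$, the transmission lengths on $\mathcal S_{n,j}$ are i.i.d. copies of $Z$. Wald's identity, applied to these lengths truncated at $x$, gives $\mathbb E[\nu_{n,j}(w)]\ge w/\zeta$ for $0\le w\le x$. By (2), (5), and Jensen's inequality,
$$e^xV(x)\gtrsim\frac1{\mathbb E[X]}\int_0^x\mathbb P(X>u)\,e^{u+c(x-u)/\zeta}\,du.\tag{18}$$

*Case 1: $\zeta\le\eta+2$.* If $\mathbb E[X]>2\eta$, the range $u>x$ in (2) gives $V(x)\ge1/2\gtrsim e^{-x}B(x)$.

Otherwise, write the integral in (18) as an expected integral over $[0,X\wedge x]$, and keep only its last $c$ time units. Jensen's inequality gives
$$e^xV(x)\gtrsim\frac{e^{\eta+c(x-\eta)/\zeta}}{\eta}\gtrsim\frac{e^{\zeta+cx/\zeta}}\zeta\gtrsim B(x).$$
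The last step uses $\zeta+cx/\zeta\ge2\sqrt{cx}$ when $\zeta\le4\sqrt{cx}$, and $e^\zeta/\zeta\ge e^{\zeta/2}$ otherwise.

*Case 2: $\zeta>\eta+2$.* For $K<N$, we would have
$$\zeta-\eta\le\mathbb E[T_{N-1}(K)]-\mathbb E[T_N(K)]=\frac1{N-K}-\frac1N\le1.$$
Hence $K=N$ and $Z=T_{\mathrm D}$. Let $u_0=c+\ln N$ and $I=\int_{u_0}^{\max\{x,u_0\}}\mathbb P(T_{\mathrm D}>u)\,du$. Then
$$\zeta-\eta=\int_c^x\mathbb P(T_{\mathrm D}>u)(1-e^{c-u})^N\,du\le\int_c^{u_0}e^{-Ne^{c-u}}du+I\le1+I,$$
so $I>1$.

We also have $\mathbb E[X]\le c+L$ and $\zeta\le c+L+I$. For $u\ge u_0$, the bound $1-(1-e^{c-u})^N\ge Ne^{c-u}/2$ gives
$$e^u\,\mathbb P(X>u)\ge\tfrac N2\,\mathbb P(T_{\mathrm D}>u).$$
Thus (18) yields $e^xV(x)\gtrsim N/L$. By (17), this suffices if $x\le4(c+L)^{3/2}$.

For larger $x$, we have $u_0\le x/4$. Since $\mathbb P(T_{\mathrm D}>u)$ is nonincreasing, the interval $[u_0,x/2]$ contributes at least $I/4$ to $I$. Restricting (18) to this interval gives
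$$e^xV(x)\gtrsim\frac NL\cdot I\exp\Big(\frac{cx}{2(c+L+I)}\Big).$$
If $I\ge L$, the exponential is $\gtrsim x/I$. If $1<I<L$, it is $\gtrsim(x/L)^3\ge x$. In both cases $e^xV(x)\gtrsim Nx/L$, which completes the proof.
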